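\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\Nc}{N_{\mathrm{eff}}^{\mathrm{cvx}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Two Complete Cases per Covariate:\\ The Price of Convexity in Imputation-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imputation-powered inference (IPI) debiases an imputed loss with the help of complete cases, and the result is generally non-convex. Analyzing a filled-in dataset, by contrast, preserves convexity. We ask how much accuracy convexity costs. Consider a generalized linear model loss with $p$ Gaussian covariates and $N$ rows, of which $n$ are complete and the rest have blocks missing completely at random. When all pairs of features are often observed together, a non-convex loss estimates the population loss at any prespecified parameter with effective sample size of order $N$. We construct a convex loss that does the same when $n\ge(2+\delta)p$, and prove that for $p\ll N\ll p^2$ none exists when $n\le(2-\delta)p$. When $n$ stays below twice the number of covariates missing per incomplete row, the best worst-case effective sample size of a convex loss has order $n+1+N\sqrt{n+1}/p$. The lower bounds hold for all convex losses, biased or not, and hence for every imputation method. In fixed dimension, we show that the IPI loss can be made convex at no asymptotic cost.
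\end{abstract}

\section{Introduction}
Datasets assembled from several sites or modalities often contain a few complete rows and many rows with blocks of features missing. The usual remedy is to fill in the blocks and proceed as if nothing were missing. A convex loss then remains convex, but it may be biased.

Zhao and Cand\`es \cite{ipi} remove this bias with \emph{imputation-powered inference} (IPI), which masks the complete cases to measure the error of the imputer. They observe that the corrected loss is generally non-convex, even for generalized linear models (GLMs), and so they take one Newton step instead of minimizing it. It is natural to ask whether the non-convexity belongs to their construction or to the problem. \emph{Can a convex loss make equally good use of the incomplete rows?}

The answer depends on the number of complete cases per covariate, and the critical value is two. Below it there are regimes in which no convex loss improves on the worst-case accuracy of complete-case analysis by more than a constant, although a non-convex loss improves on it by a polynomial factor. Above it, convexity costs at most a constant.

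We make three contributions:
\begin{enumerate}
\item In fixed dimension and for any imputer, we give a convex and exactly unbiased loss that equals the IPI loss with probability tending to one (Section \ref{sec:fixed}).
\item In growing dimension, we prove lower bounds for all convex losses, and match them when complete cases are scarce (Section \ref{sec:main}).
\item We construct a convex loss of full accuracy from $(2+\delta)p$ complete cases, and show that the constant $2$ cannot be lowered (Section \ref{sec:main}).
\end{enumerate}

\section{Problem set-up}
\paragraph{Data and missingness patterns.}
The rows $D_1,\dots,D_N$ are i.i.d.\ from $P$. Of these, $n$ are complete and $\tilde N_r$ are seen through a mask $m_r$, $r\in[R]$. The masks are nonrandom, which amounts to conditioning on them when data are missing completely at random (MCAR). We write $\PP_n$ and $\PP_{\tilde N_r}$ for the corresponding sample means, and set $\nu=n+1$. Given a loss $\ell$, an imputer $f$ and weights $\lambda_r$, let $\ell_r(\theta)=\ell(f(D\circ m_r);\theta)$. The IPI loss is
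\begin{equation}\label{eq:ipi}
L_{\mathrm{IPI}}(\theta)=\PP_n\ell(D;\theta)+\sum_{r=1}^R\frac{\lambda_r}{R}\big(\PP_{\tilde N_r}-\PP_n\big)\ell_r(\theta).
\end{equation}
It is unbiased for the population loss $L(\theta)=\E\,\ell(D;\theta)$.

\paragraph{Object of inference.}
Our target is $L$ itself. Outside Section \ref{sec:fixed}, $D=(Z,Y)\in\R^p\times\R$ and
\[
\ell(D;\theta)=b(Z^\top\theta)-YZ^\top\theta,\qquad \|\theta\|\le1,
\]
where $b''$ is continuous, positive and of at most exponential growth. This includes linear, logistic and Poisson regression. Let $\mathcal P$ be the class of laws with $Z\sim\cN(0,\Sigma)$, $0\preceq\Sigma\preceq I$, and $\E Y^4\le1$. The GLM need not be correctly specified.

\paragraph{Effective sample size.}
An \emph{estimated loss} $\hat L$ is a function on the unit ball computed from the observed data by any jointly measurable, possibly randomized, rule. It is \emph{convex} if every realization is convex. Its accuracy is the half-width needed for $90\%$ coverage at a prespecified parameter:
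\[
\rho(\hat L)=\inf\big\{\rho:\ \PP\big(|\hat L(\theta)-L(\theta)|\le\rho\big)\ge0.9\ \text{ for all }P\in\mathcal P,\ \|\theta\|\le1\big\}.
\]
This criterion applies when one loss, or one imputed dataset, is used to evaluate predictors chosen independently of the data. Since $N$ complete rows give accuracy of order $N^{-1/2}$, we define
\[
N_{\mathrm{eff}}=\sup_{\hat L}\rho(\hat L)^{-2},\qquad \Nc=\sup_{\hat L\text{ convex}}\rho(\hat L)^{-2}.
\]

\begin{assumption}[Blockwise missingness with overlap]\label{as}
For some $\delta\in(0,1)$ and an integer $q\in[\delta p,p]$, every incomplete row misses at least $q$ covariates, and every pair of features is jointly observed in at least $\delta N$ rows.
\end{assumption}
The number of patterns is unrestricted. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\delta$ and $b$. Unmarked matrix norms are operator norms.

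\section{Related Work}
\paragraph{Prediction- and imputation-powered inference.}
When only the response is missing, the PPI++ loss \cite{ppipp} for a GLM is convex for weights in $[0,1]$. For general patterns, Zhao and Cand\`es \cite{ipi}, Berrett \cite{berrett} and Xu et al.\ \cite{xu} study efficiency for a fixed low-dimensional target. They do not require their estimates to fit together into a convex function.

\paragraph{Non-convex losses and their repair.}
With missing covariates, the standard unbiased covariance estimate can be indefinite \cite{lounici,park}. Loh and Wainwright \cite{loh} work with the resulting non-convex loss, whereas Datta and Zou \cite{datta} project onto the positive semidefinite (PSD) cone. These papers control the error in a matrix norm, in which projection costs at most a factor of two. That argument does not apply at a single $\theta$, where we find a polynomial cost. Ayme et al.\ \cite{ayme} show that zero imputation acts like a ridge penalty. Our bounds limit every imputer.

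\paragraph{Range-preserving and plug-in estimators.}
Keeping an estimate inside the parameter space can rule out exact unbiasedness; see Hoeffding \cite{hoeffding} and, for PSD matrices, Schwemmer et al.\ \cite{schwemmer}. We assume no unbiasedness and obtain rates. Asking one estimate to serve many fixed functionals follows Bickel and Ritov \cite{bickel}. To our knowledge, the rate in $n$ and the threshold at $2p$ in Theorem \ref{thm} are new.

\section{Convex IPI in fixed dimension}\label{sec:fixed}
We begin in the asymptotic regime of \cite{ipi}, with a general loss and imputer. Let $\Theta$ be a compact convex set with nonempty interior. Suppose that $\ell(D;\cdot)$ is convex, that $\ell$ and the $\ell_r$ are $C^2$ on $\Theta$ with integrable envelopes for their values and Hessians, and that $\E\nabla^2\ell\succ0$ on $\Theta$. We let the curvature of each half of the complete cases cover the corrections computed from the other half.

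\begin{definition}[Convex IPI loss]\label{def:cipi}
Split the complete cases into halves $I_1,I_2$. For each $k$ and $r$, arrange $I_k$ in a circle, and likewise the rows with pattern $r$. For each pair of arcs $A,B$ of length $\min(|I_k|,\tilde N_r)$, one from each circle, let $\Delta_{AB}=\PP_B\ell_r-\PP_A\ell_r$. Replace $\Delta_{AB}$ by zero unless
\[
\Big(\sum_{r'}\frac{|\lambda_{r'}|}R\Big)\sup_\Theta\|\nabla^2\Delta_{AB}\|\le c_k:=\inf_\Theta\lambda_{\min}\Big(\frac1n\sum_{i\in I_{3-k}}\nabla^2\ell(D_i;\theta)\Big).
\]
With $\bar\Delta_{kr}$ the average over all starting points of the two arcs, set
\[
L_{\mathrm{cvx}}=\PP_n\ell+\sum_{k=1}^2\frac{|I_k|}n\sum_{r=1}^R\frac{\lambda_r}R\bar\Delta_{kr}.
\]
\end{definition}

\begin{proposition}[Convexity is free in fixed dimension]\label{prop}
For fixed $f$ and $\lambda$, the loss $L_{\mathrm{cvx}}$ is convex on $\Theta$ and unbiased for $L$. If $n\to\infty$ and each $\tilde N_r/n$ has a positive finite limit, then $\PP(L_{\mathrm{cvx}}=L_{\mathrm{IPI}}\text{ on }\Theta)\to1$.
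\end{proposition}
The proof is in Appendix \ref{app:fixed}.

\section{Convex losses in growing dimension}\label{sec:main}
\subsection{Motivation for the threshold}
The constant $2$ has a heuristic explanation. Suppose that one covariate equals a linear combination of the others, with coefficients $\beta$, plus a residual of small variance $\omega$. If the incomplete rows cannot resolve this relation, then $\beta$ must be learned from the complete cases. Least squares does so with excess prediction error about $\omega p/(n-p)$ \cite{breiman}. An accurate estimate of the mean squared residual has the right curvature and takes the value $\omega$ at $\beta$. Its minimum, at the fitted coefficients, is then about
\[
\omega\Big(1-\frac p{n-p}\Big).
\]
This is negative for $n<2p$, and a convex quadratic form cannot be negative.

\subsection{The effective sample size of a convex loss}
\begin{theorem}[Price of convexity]\label{thm}
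Under Assumption \ref{as}:
\begin{enumerate}
\item[(a)] $N_{\mathrm{eff}}\asymp N$ for every $n$.
\item[(b)] If $n\le(2-\delta)q$, then $\Nc\asymp \nu+N\sqrt\nu/p$.
\item[(c)] If $n\le(2-\delta)p$, then $\nu+N\sqrt\nu/p\lesssim\Nc\lesssim\nu+N^2/p^2$.
\item[(d)] If $n\ge(2+\delta)p$, then $\Nc\asymp N$.
\end{enumerate}
\end{theorem}

Assumption \ref{as} persists when $\delta$ is decreased, so (a), (c) and (d) give a sharp transition.

\begin{corollary}[Two complete cases per covariate]
Let $p\to\infty$ under Assumption \ref{as} with $\delta$ fixed, $p\ll N\ll p^2$ and $n/p\to\alpha$. Then $\Nc/N_{\mathrm{eff}}\to0$ if $\alpha<2$, and $\Nc/N_{\mathrm{eff}}$ is bounded away from zero if $\alpha>2$.
\end{corollary}

Any nonnegatively weighted sum of $\ell$ over imputed rows is convex, which gives a second consequence.

\begin{corollary}[Limits of imputation]
The upper bounds on $\Nc$ apply to the loss computed after any single or multiple imputation, whether the imputer is fixed in advance or trained on the data. If $n\le(2-\delta)p$ and $N\le p\sqrt\nu$, no such method improves on the worst-case accuracy of complete-case analysis by more than a constant factor.
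\end{corollary}

Theorem \ref{thm} is proved in Appendices \ref{app:pre}--\ref{app:up}. The impossibility proof constructs two random parameters whose midpoint has a higher population loss than either has under its own plausible data distribution. The data cannot tell these distributions apart, so an accurate loss has to violate convexity.

\subsection{Estimators}
Let $\varphi(s)=\E\,b(\sqrt sG)$ with $G\sim\cN(0,1)$, and let $\gamma=\E[YZ]$. Then $L(\theta)=\varphi(\theta^\top\Sigma\theta)-\gamma^\top\theta$. We use
\begin{equation}\label{eq:plug}
\hat L(\theta)=\varphi(\theta^\top\hat\Sigma\theta)-\hat\gamma^\top\theta,
\end{equation}
where $\hat\gamma_j$ averages $YZ_j$ over the rows that observe both. If $\hat\Sigma\succeq0$, the first term is the mean of $b(Z^\top\theta)$ under $\cN(0,\hat\Sigma)$, so $\hat L$ is convex.

The \emph{pairwise estimate} of $\Sigma$ from a set of rows averages each product $Z_iZ_j$ over those rows that observe it. Let $H_0,\dots,H_3$ be pairwise estimates from four disjoint groups of incomplete rows. Let $S=\PP_nZZ^\top$ and $\tau=\sqrt{p/N}$. Our first estimator switches to the complete cases in the directions of small variance.

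\begin{definition}[Estimator for few complete cases]\label{def:few}
For $n\ge1$, let $t=\tau n^{1/4}$, and let $\Pi$ project onto the eigenvectors of $H_0$ with eigenvalue below $t$. Define $\hat\Sigma$ as the positive part of
\[
U=H_1+\Pi(S-H_1)\Pi.
\]
For $n=0$, take the positive part of $H_1$.
\end{definition}

Above the threshold we use Algorithm \ref{alg}. It regresses the weak directions on the strong ones, and corrects the coefficients with incomplete rows where those are more precise. It then subtracts a leave-one-out estimate of the excess prediction error from the residual variance. For $n\ge(2+\delta)p$ the difference is nonnegative with high probability.

\begin{algorithm}[t]
\caption{Covariance estimate for a convex loss when $n>2p$}\label{alg}
\begin{algorithmic}[1]
\Require Complete cases; pairwise estimates $H_0,\dots,H_3$; threshold $t$
\State \textbf{Split directions.} The strong subspace (subscript $s$, dimension $p_s$) is spanned by the eigenvectors of $H_0$ with eigenvalue at least $t$. Its orthogonal complement is weak (subscript $w$). Choose orthonormal coordinates with $\Lambda:=H_{3,ss}=\diag(\mu_1,\dots,\mu_{p_s})$, and put $\mu_0=0$.
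\State \textbf{Regress.} From the complete-case data matrices $\mathbf Z_s,\mathbf Z_w$, compute $V=(\mathbf Z_s^\top\mathbf Z_s)^{-1}$ and $\hat\beta=V\mathbf Z_s^\top\mathbf Z_w$. Let $n_0=n-p_s$. Let $e_1^\top,\dots,e_{n_0}^\top$ be the rows of $O^\top\mathbf Z_w$, where $O$ is an orthonormal basis of $\ker\mathbf Z_s^\top$ chosen from $\mathbf Z_s$ alone. Set $\hat\Omega=n_0^{-1}\sum_le_le_l^\top$.
\State \textbf{Form weights.} For $0\le j\le p_s$, set $\Psi_j=(I+\mu_j\hat\Omega/t^2)^{-1}$. Define $\Psi_j^J$ likewise, omitting the terms $l\in J$ from the sum in $\hat\Omega$. Let $\Phi(F)$ multiply row $j$ of $F$ on the right by $I-\Psi_j$.
\State \textbf{Correct.} For $k=1,2$, set $\hat\beta_k=\hat\beta+\Lambda^{-1}\Phi(H_{k,sw}-H_{k,ss}\hat\beta)$.
\State \textbf{Estimate the excess error.} For $y=(y_0,\dots,y_{p_s})$, set
\[
T_k(y)=\diag(y_1,\dots,y_{p_s})H_{k,ss}+y_0(\Lambda-H_{k,ss}),\qquad \mathcal Q(y)=\tr\big(\Lambda^{-1}T_1(y)VT_2(y)^\top\big),
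\]
and $\hat B(x)=n_0^{-1}\sum_l\mathcal Q\big((e_l^\top\Psi_j^{\{l\}}x)_j\big)$.
\State \textbf{Assemble.} Define the symmetric matrix $U$ by
\[
\theta^\top U\theta=(\theta_s+\hat\beta_1\theta_w)^\top\Lambda(\theta_s+\hat\beta_2\theta_w)+\theta_w^\top\hat\Omega\theta_w-\hat B(\theta_w).
\]
\State \Return $\hat\Sigma=U$ if $\Lambda\succ0$, $V$ exists and $U\succeq0$; otherwise $\hat\Sigma=0$.
\end{algorithmic}
\end{algorithm}

\section{Examples}
\textbf{Example 1: three modalities.} Divide the covariates into three equal blocks, each missing from one third of the incomplete rows, and let $N\asymp p^{3/2}$. With $1.9p$ complete cases, $\Nc\asymp p$, the same order as if the incomplete rows were discarded. With $2.1p$ complete cases, $\Nc\asymp p^{3/2}$, the same order as if nothing were missing.

\textbf{Example 2: independent masking.} Mask each entry independently with probability $0.2$, with $N\ge p$ polynomial in $p$. With probability tending to one, Assumption \ref{as} holds with $q\ge0.19p$ and no row is complete. Then $\Nc\asymp N/p$. Adding $1\le n\le0.37p$ complete cases raises this to order $n+N\sqrt n/p$.

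\section{Discussion}
The non-convexity of the IPI loss can be removed when complete cases are plentiful. When they are scarce, a loss must be non-convex to use the incomplete rows fully. This supports correcting each target separately, as IPI does, over relying on one completed dataset.

The results have three limits. First, they concern the values of the loss, and do not say that its minimizer must be a poor estimate. Second, they are worst-case statements, and the hard distributions are nearly collinear. If $\lambda_{\min}(\Sigma)$ exceeds a large multiple of $\sqrt{p/N}$, the pairwise estimate is already PSD with high probability. Third, the guarantees for our high-dimensional estimators use Gaussianity, although the impossibility results extend to any larger class. We have not determined the order of $\Nc$ when $2q<n<2p$ and $N\gg p^{3/2}$.

\appendix
\section{Proof of Proposition \ref{prop}}\label{app:fixed}
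The Hessian of $\PP_n\ell$ is at least $(c_1+c_2)I$. The correction computed from $I_k$ has Hessian of norm at most $c_k$. Hence $L_{\mathrm{cvx}}$ is convex.

Given $I_{3-k}$, the masked rows in $A$ and the rows in $B$ are i.i.d. Exchanging the two arcs changes the sign of $\Delta_{AB}$ and does not affect the truncation rule. Each truncated term therefore has mean zero.

Without truncation, $\bar\Delta_{kr}=(\PP_{\tilde N_r}-\PP_{I_k})\ell_r$, and we recover \eqref{eq:ipi}. By the strong law of large numbers in $C(\Theta;\R^{p\times p})$, the centered partial sums of $\nabla^2\ell_r$ along each circle are uniformly $o_p(n)$. A sum over an arc combines at most three partial sums, and arcs have length of order $n$. Thus $\max_{A,B}\sup_\Theta\|\nabla^2\Delta_{AB}\|=o_p(1)$, while $c_k$ has a positive limit. With probability tending to one, nothing is truncated. \qed

\section{Preliminaries and proof of Theorem \ref{thm}(a)}\label{app:pre}
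From here on, $O_p$ bounds are uniform over designs satisfying Assumption \ref{as}, over $P\in\mathcal P$, and over fixed $\|\theta\|\le1$.

\begin{fact}[{\cite[Theorem II.13]{ds}; \cite[Proposition A.3]{hmt}}]\label{f:sv}
Let $G$ be an $a\times a'$ standard Gaussian matrix with $a\ge a'$, and let $x>0$. With probability at least $1-2e^{-x^2/2}$, its singular values are within $\sqrt{a'}+x$ of $\sqrt a$. If $a'\ge2$, then
\[
\PP\Big(s_{\min}(G)\le x\,\frac{a-a'+1}{e\sqrt a}\Big)\le x^{a-a'+1}.
\]
\end{fact}

\begin{fact}[Hanson--Wright \cite{rv}]\label{f:hw}
For a standard Gaussian vector $g$ and symmetric $A$, the form $g^\top Ag$ has variance $2\|A\|_F^2$, and $\PP\big(|g^\top Ag-\tr A|>C\|A\|_F\sqrt x+C\|A\|x\big)\le2e^{-x}$.
\end{fact}

\begin{lemma}\label{l:pair}
Let $H$ be the pairwise estimate from a set of rows in which every pair of covariates is observed at least $\delta N/16$ times. For a fixed matrix $F$, we have $\langle F,H-\Sigma\rangle=O_p(\|F\|_FN^{-1/2})$. If $N\ge p$ and $\mathcal T$ is a fixed linear contraction in Frobenius norm, with values of size at most $p\times p$, then $\|\mathcal T(H-\Sigma)\|=O_p(\tau)$.
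\end{lemma}
\begin{proof}
We may take $F$ symmetric. Then $\langle F,H\rangle=\sum_iZ_i^\top F_iZ_i$, a sum over rows with $\|F_i\|_F\le16\|F\|_F/(\delta N)$, and its mean is $\langle F,\Sigma\rangle$. As a form in standard Gaussians, it has Frobenius norm at most $C\|F\|_F/\sqrt N$ and operator norm at most $C\|F\|_F/N$. This proves the first claim. For the second, apply Fact \ref{f:hw} with $F=\mathcal T^*(uv^\top)$ and $x$ a large multiple of $p$. Then take a union bound over $u,v$ in $1/4$-nets of the unit spheres, each of size at most $9^p$.
\end{proof}

\paragraph{Reduction to $\Sigma$.}
Gaussian integration by parts gives $\varphi'(s)=\frac12\E\,b''(\sqrt sG)$, which is continuous and positive on $[0,\infty)$. Also $\hat\gamma^\top\theta=\sum_iY_iZ_i^\top\theta_i$ for fixed vectors with $\|\theta_i\|\le1/(\delta N)$, so this unbiased estimate has variance at most $C/N$. Consequently, if $\theta^\top(\hat\Sigma-\Sigma)\theta$ has magnitude at most $Cr$ with probability $0.91$, where $r\le1$, then \eqref{eq:plug} has accuracy $\lesssim r+N^{-1/2}$.

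\paragraph{Proof of (a).}
Use \eqref{eq:plug} with $\max(\theta^\top H\theta,0)$ in place of $\theta^\top\hat\Sigma\theta$, where $H$ is computed from all rows. Lemma \ref{l:pair} gives $N_{\mathrm{eff}}\gtrsim N$.

Conversely, let $Y=0$, and let $Z$ have a single nonzero coordinate, of variance $1/2$ or $1/2+c/\sqrt N$. For small $c$, the two laws of $N$ complete rows are within total variation distance $1/2$. Their losses at the corresponding coordinate vector differ by order $N^{-1/2}$. Hence $\Nc\le N_{\mathrm{eff}}\lesssim N$. \qed

\section{Lower bounds on the error of convex losses}\label{app:low}
\begin{lemma}\label{l:trace}
Fix $\eta\in(0,1]$ and $z=\eta/16$. Let $G$ be an $n\times k$ standard Gaussian matrix with $n\le(2-\eta)k$, and let $Q=(zI+G^\top G/k)^{-1}$. Then $\PP\big(\tr Q\ge(1+\eta/4)k\big)\to1$ as $k\to\infty$, uniformly in $n$.
\end{lemma}
\begin{proof}
We use a one-sided form of the Marchenko--Pastur equation \cite{mp}. Let $Q_i$ omit the row $g_i$, so that $0\le\tr Q_i-\tr Q\le1/z$. With $\psi(x)=x/(1+x)$, the Sherman--Morrison formula gives
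\[
k=z\tr Q+\sum_i\psi(g_i^\top Q_ig_i/k).
\]
Put $s=\E\tr Q/k$. Since $\psi$ is increasing, concave and $1$-Lipschitz,
\[
1\le zs+(2-\eta)\psi(s)+2/(zk).
\]
If $s\le1+\eta/2$, then $\psi(s)\le1/2+\eta/8$, and the right side is at most $1-\eta/8+2/(zk)$. This is impossible for large $k$. Finally, $\tr Q$ has variance at most $n/z^2$ by the Efron--Stein inequality.
\end{proof}

\begin{lemma}[Three-point bound]\label{l:key}
Fix $\eta,\sigma\in(0,1]$. Let $n\le(2-\eta)k$ and $\kappa\in(0,1/2]$, and let $A\in\R^{p\times(k+1)}$ have orthonormal columns. Put
\[
\Sigma_0=I-AA^\top+A\diag(\kappa I_k,0)A^\top.
\]
Suppose that $(\Sigma_0)_{TT}\succeq\sigma^2I$ whenever $T$ is the set of covariates observed in an incomplete row. If $k$ is large enough, every convex $\hat L$ satisfies
\[
\rho(\hat L)\ge c\,\min\Big\{\frac\kappa{\sqrt\nu},\ \frac k{(N+k)\kappa}\Big\}.
\]
Here $c$ and the required size of $k$ depend only on $\eta,\sigma,b$.
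\end{lemma}
\begin{proof}
Fix $\rho>\rho(\hat L)$. Let $\varepsilon>0$ be small in terms of $\eta,\sigma$. In this proof $C$ depends only on $\eta,\sigma$, and $o(1)$ refers to $k\to\infty$ with $\varepsilon$ fixed. Put
\[
N'=N+k,\quad z=\frac\eta{16},\quad h=\varepsilon\min\Big\{\frac1{\sqrt\nu},\frac k{N'\kappa^2}\Big\},\quad \alpha=\frac{2h}{zk},\quad s^2=\frac{h\sqrt\nu}{\varepsilon k}.
\]
We will use the bound
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\cN(\mu,(1+x)v)\,\|\,\cN(\mu,v)\big)=\tfrac12\big(x-\log(1+x)\big)\le x^2/2\qquad(x\ge-1/2).
\end{equation}

\emph{Step 1: a nearly collinear family.}
For $\beta\in\R^k$, let $P_\beta$ be the law with $Y=0$ and
\[
Z=AW+(I-AA^\top)g,\qquad W=(w,\ \beta^\top w+e),
\]
where $w\sim\cN(0,\kappa I_k)$, $e\sim\cN(0,\kappa h)$ and $g\sim\cN(0,I_p)$ are independent. Call $\beta$ \emph{admissible} if $\|\beta\|^2\le\sigma^4/2$. In that case $\|\mathrm{Cov}(W)\|\le\kappa(3/2+h)\le1$, so $P_\beta\in\mathcal P$. For $x=(x',x'')\in\R^k\times\R$, the population loss is
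\begin{equation}\label{eq:val}
L_\beta(Ax)=\varphi\big(\kappa\|x'+x''\beta\|^2+\kappa h\,x''^2\big).
\end{equation}

\emph{Step 2: reduction to linear regression.}
Let $y\sim\cN(0,\sigma^2I_k)$ and
\[
y_0\mid y\sim\cN(\kappa\beta^\top y/\sigma^2,\ v_\beta),\qquad v_\beta=\sigma^2+(\kappa-\kappa^2/\sigma^2)\|\beta\|^2.
\]
Since $|\kappa-\kappa^2/\sigma^2|\le\kappa/\sigma^2$, admissibility gives $|v_\beta-\sigma^2|\le\sigma^2/4$. With $a$ the last column of $A$,
\[
\mathrm{Cov}\begin{pmatrix}y\\y_0\end{pmatrix}=\sigma^2I+\Gamma_\beta,\quad \mathrm{Cov}(Z)=\Sigma_0+\kappa h\,aa^\top+A\Gamma_\beta A^\top,\quad
\Gamma_\beta=\kappa\begin{pmatrix}0&\beta\\ \beta^\top&\|\beta\|^2\end{pmatrix}.
\]
Let $A_T$ consist of the rows of $A$ in $T$. Then $Z_T$ has the law of $A_T(y,y_0)$ plus independent Gaussian noise with covariance $(\Sigma_0+\kappa h\,aa^\top)_{TT}-\sigma^2A_TA_T^\top$. This matrix is PSD by hypothesis and does not involve $\beta$. The whole dataset can therefore be simulated, without knowing $\beta$, from $n$ copies of $W$ and $N'$ copies of $(y,y_0)$.

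Now draw $\beta\sim\cN(0,\alpha I_k)$, and generate these copies with $v_\beta$ replaced by the constant $\bar v=\sigma^2+(\kappa-\kappa^2/\sigma^2)k\alpha$. For small $\varepsilon$, $\bar v$ is also within $\sigma^2/4$ of $\sigma^2$. Run the simulation and compute $\hat L$. Let $\mathcal D$ denote the copies together with all auxiliary randomness used. All probabilities below refer to this experiment.

By Markov's inequality, $\beta$ is inadmissible with probability at most $C\varepsilon$. For admissible $\beta$, \eqref{eq:kl} shows that replacing $v_\beta$ by $\bar v$ costs at most $CN'\kappa^2(\|\beta\|^2-k\alpha)^2$ in KL divergence. This bound has prior mean $2CN'\kappa^2k\alpha^2$, which is at most a constant times $\varepsilon^2$. By Pinsker's inequality, every random $x$ that is independent of $\mathcal D$ given $\beta$ satisfies
\begin{equation}\label{eq:cov}
\PP\big(\|x\|\le1,\ |\hat L(Ax)-L_\beta(Ax)|>\rho\big)\le0.1+C\varepsilon.
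\end{equation}

\emph{Step 3: two posterior draws.}
Write $w_i=\sqrt\kappa\,g_i$, and let $G$ have rows $g_i^\top$. The posterior of $\beta$ is Gaussian, with precision matrix
\[
\frac kh\Big(\frac z2I+\frac{G^\top G}k\Big)+\frac{\kappa^2}{\sigma^4\bar v}\sum_{i=1}^{N'}y_iy_i^\top.
\]
By Fact \ref{f:sv}, on a $\mathcal D$-measurable event $\mathcal G$ of probability $1-o(1)$, the last term has norm at most $CN'\kappa^2\le C\varepsilon k/h\le zk/(2h)$. On $\mathcal G$ the posterior covariance $\Sigma_{\mathrm{post}}$ thus dominates $(h/k)Q$, with $Q$ as in Lemma \ref{l:trace}.

Given $\mathcal D$, draw $\xi\sim\cN(0,(h/k)Q)$. On $\mathcal G$, independently draw a Gaussian $\zeta$ with the posterior mean and covariance $\Sigma_{\mathrm{post}}-(h/k)Q$, and put $\beta_\pm=\zeta\pm\xi$. Off $\mathcal G$, let $\beta_+=\beta_-$ be a posterior draw. Each pair $(\beta_\pm,\mathcal D)$ has the law of $(\beta,\mathcal D)$.

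\emph{Step 4: three test points.}
Let $u\sim\cN(0,s^2I_k)$ be independent of everything else, and put
\[
x_+=\tfrac13(u+\beta_+,-1),\qquad x_-=\tfrac13(u-\beta_-,1),\qquad x_0=\tfrac13(u+\xi,0).
\]
On $\mathcal G$, $x_0$ is the midpoint of $x_+$ and $x_-$. Since $ks^2\le1$, we have $\|u\|\le3/2$ and $\|\beta_\pm\|\le1$ except with probability $C\varepsilon+o(1)$. All three points then lie in the unit ball. By \eqref{eq:val} and \eqref{eq:cov}, each of the two inequalities
\begin{equation}\label{eq:ends}
\hat L(Ax_\pm)\le\varphi\big(\kappa(\|u\|^2+h)/9\big)+\rho
\end{equation}
fails with probability at most $0.1+C\varepsilon+o(1)$.

The point $x_0$ depends on the data, but only weakly. Given $\mathcal D$, the vector $u+\xi$ has law $\cN(0,s^2I+(h/k)Q)$. This differs from the fixed law $\cN\big(0,(s^2+h/(kz))I\big)$ in at most $n$ eigendirections, each by a relative variance of at most $\varepsilon/(z\sqrt\nu)$. By \eqref{eq:kl}, the two laws are within total variation distance $C\varepsilon$. Apply \eqref{eq:cov} to $x=(u',0)/3$, with $u'$ drawn independently from the fixed law, and note that \eqref{eq:val} does not involve $\beta$ when $x''=0$. It follows that
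\begin{equation}\label{eq:mid}
\hat L(Ax_0)\ge\varphi\big(\kappa\|u+\xi\|^2/9\big)-\rho
\end{equation}
also fails with probability at most $0.1+C\varepsilon+o(1)$.

\emph{Step 5: the midpoint is too high.}
Given $\mathcal D$, the difference $\|u+\xi\|^2-\|u\|^2$ has mean $(h/k)\tr Q$ and variance
\[
2(h/k)^2\tr Q^2+4s^2(h/k)\tr Q\le\frac{Ch^2\sqrt\nu}{\varepsilon k}=o(h^2).
\]
By Lemma \ref{l:trace}, it exceeds $(1+\eta/8)h$ with probability $1-o(1)$. The failure probabilities total at most $0.3+C\varepsilon+o(1)<1$, so all these events can occur together. Convexity gives $\hat L(Ax_0)\le\max_\pm\hat L(Ax_\pm)$. Combining this with \eqref{eq:ends} and \eqref{eq:mid} yields
\[
2\rho\ge\frac{\kappa\eta h}{72}\min_{[0,1]}\varphi'.\qedhere
\]
\end{proof}

For bounded $p$, the upper bounds on $\Nc$ in (b) and (c) follow from $\Nc\lesssim N$. We may therefore assume that $p$ is large.

\paragraph{Upper bound on $\Nc$ in (c).}
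Take $k=p-1$, $\eta=\delta/2$ and $\kappa=1/2$. Let $A$ be an orthogonal matrix with last column $a=\mathbf 1/\sqrt p$. Then $\Sigma_0=(I-aa^\top)/2$, and $(\Sigma_0)_{TT}\succeq(\delta/2)I$ because $|T|\le(1-\delta)p$. Lemma \ref{l:key} gives $\rho(\hat L)\gtrsim\min\{\nu^{-1/2},p/(N+p)\}$, so $\Nc\lesssim\nu+N^2/p^2$. \qed

\paragraph{Upper bound on $\Nc$ in (b).}
To allow small $\kappa$, we need a subspace whose vectors have mass on every missing block. As in Kashin's work \cite{kashin}, a random subspace suffices. Take $k=\lfloor(1-\delta/8)q\rfloor$ and $\eta=\delta/2$. Then $n\le(2-\eta)k$ and $q-k\ge\delta^2p/8$.

Let $G$ be a $p\times(k+1)$ standard Gaussian matrix. Apply the second part of Fact \ref{f:sv}, with $x=4^{-8/\delta^2}$, to each of its at most $2^p$ submatrices with $q$ rows. With positive probability they all have least singular value at least $c\sqrt p$, and $\|G\|\le3\sqrt p$. For such a $G$, put $A=G(G^\top G)^{-1/2}$ and $\sigma=c/3$. Every observed set $T$ of an incomplete row satisfies
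\[
\|A_T\|^2=1-s_{\min}(A_{T^c})^2\le1-\sigma^2,\qquad\text{so}\qquad(\Sigma_0)_{TT}\succeq I-A_TA_T^\top\succeq\sigma^2I.
\]
This holds for every $\kappa$. Lemma \ref{l:key} with $\kappa^2=\min\{1/4,\ k\sqrt\nu/(N+k)\}$ gives $\rho(\hat L)\gtrsim\kappa/\sqrt\nu$. Hence $\Nc\lesssim\nu+N\sqrt\nu/p$. \qed

\section{Accuracy of the convex estimators}\label{app:up}
The choice $\hat\Sigma=S$, or $\hat\Sigma=0$ if $n=0$, gives $\Nc\gtrsim\nu$. This proves the remaining claims of Theorem \ref{thm} if $n\ge\delta N/2$ or $N\le Cp$.

Otherwise, assign the incomplete rows at random to four groups. By Hoeffding's inequality, some group observes some pair of covariates fewer than $\delta N/16$ times with probability at most $4p^2e^{-\delta N/64}<1$. Fix an assignment for which this does not happen. Lemma \ref{l:pair} then applies to each $E_k:=H_k-\Sigma$. These four matrices and the complete cases are mutually independent.

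\subsection{Lower bound on $\Nc$ in (b) and (c)}
The positive part of $H_1$ is within $2\|E_1\|=O_p(\tau)$ of $\Sigma$, which settles $n=0$. For $1\le n\le2p$, use Definition \ref{def:few}. Let $\Delta=H_1-H_0$. For a unit vector $x$, write $x_1=(I-\Pi)x$. Since $\Pi$ commutes with $H_0$,
\[
x^\top Ux=x_1^\top H_0x_1+x_1^\top\Delta(x+\Pi x)+x^\top\Pi S\Pi x\ge t\|x_1\|^2-2\|\Delta\|\|x_1\|\ge-\|\Delta\|^2/t.
\]
Hence $\|\hat\Sigma-U\|=O_p(\tau^2/t)$. Next,
\[
\theta^\top(U-\Sigma)\theta=\langle\theta\theta^\top-\Pi\theta\theta^\top\Pi,\ E_1\rangle+\theta^\top\Pi(S-\Sigma)\Pi\theta.
\]
Given $H_0$, the first term is $O_p(N^{-1/2})$. The second is centered, with standard deviation $\sqrt{2/n}\,\theta^\top\Pi\Sigma\Pi\theta\le\sqrt{2/n}\,(t+\|E_0\|)$. The total error is
\[
O_p\big(N^{-1/2}+t/\sqrt n+\tau^2/t\big)=O_p(\tau n^{-1/4}).
\]
Thus $\Nc\gtrsim N\sqrt\nu/p$. Together with $\Nc\gtrsim\nu$, this proves the claim. \qed

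\subsection{Proof of (d)}
For bounded $p$, the positive part of $H_1$ suffices. Otherwise use Algorithm \ref{alg} with $t=K\tau$. We choose $\varepsilon$ small, then $K$ large, then $p$ large, all in terms of $\delta$. Constants $C$ below do not depend on $\varepsilon$ or $K$. Terms involving an empty block are zero.

\paragraph{A good event.}
Condition on $H_0$, and suppose that $\|E_0\|\le\varepsilon t$. Then $\Sigma_{ss}\succeq(1-\varepsilon)tI$, $\|\Sigma_{sw}\|\le\varepsilon t$ and $\Sigma_{ww}\preceq2tI$. The population regression coefficient $\beta=\Sigma_{ss}^{-1}\Sigma_{sw}$ and residual covariance $\Omega=\Sigma_{ww}-\beta^\top\Sigma_{ss}\beta$ satisfy
\[
\|\beta\|\le1,\qquad\Omega\preceq2tI.
\]
By Gaussian linear model theory,
\[
\Xi:=\hat\beta-\beta=V^{1/2}G\,\Omega^{1/2},\qquad e_l=\Omega^{1/2}g_l,
\]
where $G,g_1,\dots,g_{n_0}$ are standard Gaussian and independent of each other, of $\mathbf Z_s$, and of $H_1,H_2,H_3$. Let $W=n_0^{-1}\sum_lg_lg_l^\top$, and let $\mathcal E$ be the event that
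\begin{gather*}
\max_{0\le k\le3}\|E_k\|\le\varepsilon t,\qquad V\preceq\frac Cn\Sigma_{ss}^{-1},\qquad\tr(\Sigma_{ss}V)\le(1+\varepsilon)\frac{p_s}{n_0},\\
W\succeq I/C,\qquad \min_l\Big(1-\frac{g_l^\top W^{-1}g_l}{n_0}\Big)\ge(1-\varepsilon)\frac{n-p}{n_0}.
\end{gather*}
This event has unconditional probability at least $0.98$. The first bound follows from Lemma \ref{l:pair}. The second and fourth follow from Fact \ref{f:sv}, since $n\ge2p_s$ and $n_0\ge\max\{2(p-p_s),n/2\}$. The trace is a sum of $p_s$ reciprocals of $\chi^2_{n_0+1}$ variables. Each quantity in the last minimum has the law of $X/(X+X')$, with independent $X\sim\chi^2_{n-p}$ and $X'\sim\chi^2_{p-p_s}$. Fact \ref{f:hw} and a union bound handle both.

On $\mathcal E$, for $k=1,2$,
\begin{equation}\label{eq:rel}
\Lambda\succeq\tfrac t2I,\quad\|\Lambda-H_{k,ss}\|\le2\varepsilon t,\quad\|\Lambda^{-1/2}H_{k,ss}\Lambda^{-1/2}-I\|\le4\varepsilon,\quad\|\Lambda^{-1/2}\Sigma_{ss}\Lambda^{-1/2}-I\|\le2\varepsilon.
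\end{equation}
We record two inequalities. First, $|\mathcal Q(y)|\le\frac12\sum_{k=1}^2\|\Lambda^{-1/2}T_k(y)V^{1/2}\|_F^2$. Separating the two terms of $T_k$ gives
\begin{equation}\label{eq:w}
|\mathcal Q(y)|\le\|y\|_\pi^2:=\sum_{j=0}^{p_s}\pi_jy_j^2,\qquad\sum_j\pi_j\le(1+C\varepsilon)\frac{p_s}{n_0},
\end{equation}
where the bound on the sum follows from \eqref{eq:rel} and the weights are
\[
\pi_j=\frac{1+\varepsilon}2\sum_k\frac{(H_{k,ss}VH_{k,ss})_{jj}}{\mu_j}\quad(j\ge1),\qquad
\pi_0=\frac{1+\varepsilon^{-1}}2\sum_k\|\Lambda^{-1/2}(\Lambda-H_{k,ss})V^{1/2}\|_F^2.
\]
Second, the inequality $F^\top(I+FF^\top)^{-1}F\preceq I$, applied to $F=\sqrt{\mu_j}\,\Omega^{1/2}W^{1/2}/t$, gives
\begin{equation}\label{eq:lev}
(\mu_j/t^2)\,\Omega^{1/2}\Psi_j\Omega^{1/2}\preceq W^{-1}.
\end{equation}
The same holds for $\Psi_j^J$, with the terms $l\in J$ omitted from $W$ to form $W^J$.

\paragraph{Positive semidefiniteness.}
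Write $x=\theta_w$. The Sherman--Morrison formula gives
\[
e_l^\top\Psi_j^{\{l\}}x=\frac{e_l^\top\Psi_jx}{1-\mu_je_l^\top\Psi_je_l/(t^2n_0)}.
\]
By \eqref{eq:lev}, the denominator is at least $(1-\varepsilon)(n-p)/n_0$ on $\mathcal E$. Also $\Psi_j\hat\Omega\Psi_j\preceq\hat\Omega$. Thus \eqref{eq:w} yields, for all $x$,
\begin{equation}\label{eq:two}
\hat B(x)\le(1+C\varepsilon)\frac{p_s(n-p_s)}{(n-p)^2}\,x^\top\hat\Omega x\le(1+C\varepsilon)\frac p{n-p}\,x^\top\hat\Omega x\le\frac{1+C\varepsilon}{1+\delta}\,x^\top\hat\Omega x.
\end{equation}
The middle step uses $p_s\le p\le n/2$, and the last uses $n\ge(2+\delta)p$.

By polarization, the first term of $\theta^\top U\theta$ is at least $-\frac14\|\Lambda^{-1/2}\Phi(F)x\|^2$, where $F=(E_1-E_2)_{sw}-(E_1-E_2)_{ss}\hat\beta$. In an eigenbasis of $\hat\Omega$ with eigenvalues $\omega_i$,
\[
\Lambda^{-1/2}\Phi(F)=\tilde F\hat\Omega^{1/2},\qquad\tilde F_{ji}=\frac{\sqrt{\mu_j\omega_i}}{\mu_j\omega_i+t^2}F_{ji}.
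\]
These multipliers are at most $1/(2t)$. On $\mathcal E\cap\{\|G\|\le3\sqrt p\}$, we have $\|\hat\beta\|\le C$. Apply Lemma \ref{l:pair} conditionally on $H_0$, $H_3$ and the complete cases. Outside a further event of probability $0.02$, it gives $\|\tilde F\|\le C\tau/t=C/K$. With \eqref{eq:two}, this shows that $U\succeq0$, and hence $\hat\Sigma=U$, on a subset of $\mathcal E$ of probability at least $0.96$.

\paragraph{Error decomposition.}
Fix $\theta$, and put $x=\theta_w$ and $a=\theta_s+\beta x$. Then $\|a\|\le2$ and $\theta^\top\Sigma\theta=a^\top\Sigma_{ss}a+x^\top\Omega x$. Substituting $\hat\beta=\beta+\Xi$ gives $\theta_s+\hat\beta_kx=a+\Lambda^{-1}(u_k+v_k)$, where
\[
(u_k)_j=(H_{k,ss}\Xi\Psi_jx)_j+\big((\Lambda-H_{k,ss})\Xi x\big)_j,\qquad v_k=\Phi(E_{k,sw}-E_{k,ss}\beta)x.
\]
Let $B$ be the expectation of $u_1^\top\Lambda^{-1}u_2$ over $G$ alone. The entries of $\Xi$ have the same second moments as those of $\zeta e^\top$, for independent fresh draws $\zeta\sim\cN(0,V)$ and $e\sim\cN(0,\Omega)$. Hence $B=\E_e\mathcal Q\big((e^\top\Psi_jx)_j\big)$. Expanding,
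\begin{align}
\theta^\top(U-\Sigma)\theta={}&a^\top E_{3,ss}a+x^\top(\hat\Omega-\Omega)x+a^\top(v_1+v_2)+v_1^\top\Lambda^{-1}v_2\label{eq:t1}\\
&+u_1^\top(a+\Lambda^{-1}v_2)+u_2^\top(a+\Lambda^{-1}v_1)+(u_1^\top\Lambda^{-1}u_2-B)\label{eq:t2}\\
&+B-\hat B(x).\label{eq:t3}
\end{align}
We show that each line is $O_p(N^{-1/2})$ on $\mathcal E$. Note that $t^2/n\le K^2/N$.

\emph{Line \eqref{eq:t1}.} The second term has variance at most $8t^2/n_0$. The map $\Phi$ is a Frobenius contraction that does not involve $H_1$ or $H_2$. Lemma \ref{l:pair} therefore bounds the first and third terms, and gives $\|\Lambda^{-1}v_k\|=O_p(\tau/t)=O_p(1)$. Applied conditionally on everything but $H_1$, it then bounds the fourth.

\emph{Line \eqref{eq:t2}.} Condition on everything but $G$. This determines $\mathcal E,v_1,v_2$, and leaves $(u_1,u_2)$ centered Gaussian. For a unit vector $r$, let $F_r$ have rows $r_j(\Psi_jx)^\top$. By \eqref{eq:rel} and $V\preceq C\Lambda^{-1}/n$,
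\begin{align*}
\mathrm{Var}(r^\top u_k)&=\big\|V^{1/2}\big(H_{k,ss}F_r+(\Lambda-H_{k,ss})rx^\top\big)\Omega^{1/2}\big\|_F^2\\
&\le\frac Cn\Big(\sum_j\mu_jr_j^2\,x^\top\Psi_j\Omega\Psi_jx+t^2\Big)\le\frac{Ct^2}n.
\end{align*}
The last step uses $\Omega\preceq C\hat\Omega$ and $\mu_j\Psi_j\hat\Omega\Psi_j\preceq t^2I/4$. This bounds the two linear terms. It also shows that $\Lambda^{-1/2}u_k$ has covariance at most $(Ct/n)I$. The inner product $u_1^\top\Lambda^{-1}u_2$ therefore has variance at most $2p(Ct/n)^2\lesssim t^2/n$.

\emph{Line \eqref{eq:t3}.} We use the stability argument for leave-one-out estimates of Rogers and Wagner \cite{rw}. Condition on everything but the $g_l$. Assume only the first three bounds defining $\mathcal E$, which imply \eqref{eq:w}. Let $|J|\le1$, $l\notin J$ and $J'=J\cup\{l\}$. For a fresh $e\sim\cN(0,\Omega)$, the resolvent identity gives
\[
e^\top(\Psi_j^{J'}-\Psi_j^J)x=\frac1{n_0}\Big(\frac{\mu_j}{t^2}e^\top\Psi_j^Je_l\Big)\big(e_l^\top\Psi_j^{J'}x\big).
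\]
By \eqref{eq:lev}, the first bracket is conditionally Gaussian with standard deviation at most $\|g_l\|/\lambda_{\min}(W^J)$. The second part of Fact \ref{f:sv} bounds the sixteenth moment of $1/\lambda_{\min}(W^J)$ by a constant (append an independent column if $p-p_s=1$). So the first bracket has $L^8$ norm at most $C\sqrt{n_0}$. The second has $L^8$ norm at most $C\sqrt t$, because $\Psi_j^{J'}$ is a contraction independent of $e_l$.

The left side thus has $L^4$ norm at most $C\sqrt{t/n_0}$, while $e^\top\Psi_j^Jx$ and $e^\top\Psi_j^{J'}x$ have $L^4$ norm at most $C\sqrt t$. By \eqref{eq:w}, $|\mathcal Q(y)-\mathcal Q(y')|\le\|y-y'\|_\pi\|y+y'\|_\pi$. H\"older's and Minkowski's inequalities now give
\begin{equation}\label{eq:stab}
\big\|\mathcal Q\big((e^\top\Psi_j^{J'}x)_j\big)-\mathcal Q\big((e^\top\Psi_j^Jx)_j\big)\big\|_{L^2}\le Ct/\sqrt{n_0}.
\end{equation}
Put $B^J=\E_e\mathcal Q((e^\top\Psi_j^Jx)_j)$ and, for $l\in J$, put $X_l^J=\mathcal Q((e_l^\top\Psi_j^Jx)_j)-B^J$. Then
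\[
\hat B(x)-B=\frac1{n_0}\sum_l\big(B^{\{l\}}-B\big)+\frac1{n_0}\sum_lX_l^{\{l\}}.
\]
The first average has $L^2$ norm at most $Ct/\sqrt{n_0}$ by \eqref{eq:stab}. Each $X_l^J$ has mean zero over $e_l$ and $L^2$ norm at most $Ct$, and $X_l^{\{l,l'\}}$ does not involve $e_{l'}$. For $l\ne l'$, therefore,
\[
\E\,X_l^{\{l\}}X_{l'}^{\{l'\}}=\E\big(X_l^{\{l\}}-X_l^{\{l,l'\}}\big)\big(X_{l'}^{\{l'\}}-X_{l'}^{\{l,l'\}}\big)\le Ct^2/n_0,
\]
again by \eqref{eq:stab}. So the second average also has $L^2$ norm at most $Ct/\sqrt{n_0}$.

Combining the three lines with positive semidefiniteness, we obtain $|\theta^\top(\hat\Sigma-\Sigma)\theta|\lesssim N^{-1/2}$ with probability at least $0.91$. Hence $\Nc\gtrsim N$, which completes the proof of Theorem \ref{thm}. \qed

\end{document}
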